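\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[section]

\title{How Fair Can an Efficient Budget-Feasible Allocation Be?\\ Tight Bounds for Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible items with sizes and values, and agents who share an additive valuation but have individual budgets. Suppose that every budget is at least $\kappa$ times the largest item size, where $\kappa$ is a positive integer. Gan, Li and Wu (2021) proved that maximizing the Nash social welfare (NSW) then gives a $(1-4\kappa^{-1/4})$-approximation of envy-freeness up to one item (EF1). We determine how far this guarantee can be improved without giving up Pareto optimality (PO).

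For every such $\kappa$, the best approximation of EF1 that is always compatible with PO is exactly $\kappa/(\kappa+1)$. If any fixed number $k\ge 2$ of items may be removed, it is exactly $1-1/(2\kappa)$. Two agents with equal budgets suffice for the impossibility results, and every leximin allocation attains both ratios. Maximizing NSW is less fair: its worst-case EF1 ratio is $1-2/\sqrt{\kappa}+O(1/\kappa)$. For non-identical additive valuations, we show that the worst-case EF1 ratio of maximizing NSW is $1/2-1/(2\sqrt{\kappa})+O(1/\kappa)$.
\end{abstract}

\section{Introduction}

When indivisible items are divided among agents with additive valuations, fairness and efficiency can be had together. An allocation maximizing the Nash social welfare (NSW) is Pareto optimal (PO) and envy-free up to one item (EF1)~\cite{CKM}. This theorem assumes that any agent can accept any bundle, which is often not so. Think of a depot that distributes parcels among couriers. Each parcel earns a fee and occupies some space, and each courier has a van of limited capacity. The depot would like to treat the couriers evenly. It would also like to avoid a plan that can be improved for one courier at no cost to the others.

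Wu, Li and Gan~\cite{WLG} modeled such tasks by giving each item a size and each agent a budget. Unallocated items go to a charity, and an agent compares her bundle with those subsets of other bundles that fit her budget. They proved that maximizing NSW guarantees a $1/4$-approximation of EF1, and no more. In their hard instance a single item fills a budget, so they also studied the \emph{large budget} setting, where each budget is at least $\kappa$ times the largest size. There they obtained the ratio $1/2-5\kappa^{-1/4}$. For identical valuations, Gan, Li and Wu~\cite{GLW} raised it to $1-4\kappa^{-1/4}$.

Fairness alone is by now well understood in this model: exact EF1 allocations exist~\cite{BKSS2} and can be found in polynomial time~\cite{HMZ,LT}. These allocations need not be PO. To our knowledge, the two bounds above have remained the best large-budget guarantees for PO allocations that respect the budgets. This leads to our first question.

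\begin{quote}
\emph{For identical valuations, what is the best approximation of EF1 that a PO allocation can guarantee? Do large enough budgets make exact EF1 possible?}
\end{quote}

Since the known guarantees come from maximizing NSW, we also ask the following.

\begin{quote}
\emph{Is $\kappa^{-1/4}$ the true rate for NSW, and is NSW the right objective?}
\end{quote}

\subsection{Main Results and Techniques}

Throughout, $\kappa$ is a positive integer. Table~\ref{tbl:results} summarizes our answers.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll|cc}
\hline
valuations & allocation & notion & earlier guarantee & worst-case ratio\\
\hline
identical & best PO & EF1 & $1-4\kappa^{-1/4}$ \cite{GLW} & $\frac{\kappa}{\kappa+1}$\\
identical & best PO & EF$k$, $k\ge2$ & $1-4\kappa^{-1/4}$ \cite{GLW} & $1-\frac1{2\kappa}$\\
identical & Max-NSW & EF1 & $1-4\kappa^{-1/4}$ \cite{GLW} & $1-\frac{2}{\sqrt\kappa}+O(\frac1\kappa)$\\
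additive & Max-NSW & EF1 & $\frac12-5\kappa^{-1/4}$ \cite{WLG} & $\frac12-\frac{1}{2\sqrt\kappa}+O(\frac1\kappa)$\\
\hline
\end{tabular}
\caption{Approximation ratios when every budget is at least $\kappa$ times the largest item size. The last column is proved in this paper. EF$k$ allows $k$ items to be removed.\label{tbl:results}}
\end{table}

Our main result (Theorem~\ref{thm:main}) gives the first two rows. No value of $\kappa$ makes PO compatible with EF1, or even with EF$k$ for a fixed $k$. For large $\kappa$, removing a second item roughly halves the unavoidable error, and removing further items does not reduce it. Every leximin allocation attains these ratios simultaneously, for any number of agents and for unequal budgets.

For NSW with identical valuations, the worst-case ratio lies between $\kappa/(\kappa+2\sqrt\kappa+1)$ and $\kappa/(\kappa+2\sqrt\kappa-1)$. The first number is the exact answer if only the envious agent is assumed to have a large budget (Theorems~\ref{thm:nsw} and~\ref{thm:nsw-tight}). So the error of NSW has order $\kappa^{-1/2}$, whereas that of leximin has order $\kappa^{-1}$. An error of order at least $\kappa^{-1/2}$ persists if the logarithm that defines NSW is replaced by any fixed smooth, concave and strictly increasing function.

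The hard instances are packed so tightly that evening out two bundles forces an item to be discarded. Most of our work goes into showing that nothing worse can happen. The difficulty is that small size does not imply small value, so the discarded item must be chosen with care. We exchange prefixes of two ordered bundles and stop at a \emph{pivot}, the first item at which the envious agent gains enough. If the pivot is cheap, we discard it. Otherwise we use the orderings and the integrality of $\kappa$ to find another exchange.

\subsection{Related Work}

The notion of EF1 goes back to~\cite{LMMS,Budish}. The closest works to ours are~\cite{WLG,GLW}; see also~\cite{WLG25}. We borrow from them the devices of padding a bundle with worthless items and making room by dropping the least dense items. Our instances with many tiny items extend Example~3.2 of~\cite{WLG}, and our instance with non-identical valuations modifies their Example~4.3.

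On the algorithmic side, for identical valuations, Gan et al.~\cite{GLW} compute a $\max\{1/2,1-1/\kappa\}$-EF1 allocation, and Barman et al.~\cite{BKSS1} compute an EF2 allocation. Hu, Mei and Zhang~\cite{HMZ} and Lim and Teh~\cite{LT} compute exact EF1 allocations, also with constant-factor welfare guarantees. None of these algorithms ensures PO, which is NP-hard to achieve even for one agent because of the knapsack problem. Our results concern existence. PO for divisible goods under such constraints is studied in~\cite{BCS}.

The use of leximin to obtain relaxed envy-freeness for identical valuations is due to Plaut and Roughgarden~\cite{PR}. Under a common matroid constraint and identical additive valuations, both NSW and leximin give EF1 and PO~\cite{BB,WCN}. Our results show that budgets separate the two rules. For non-identical valuations under a matroid constraint, maximizing NSW gives $1/2$-EF1~\cite{WCN,CES}. EF1 and PO also conflict for submodular valuations~\cite{MS,CN}, where the best ratio for two agents is shown in~\cite{CN} to lie between $2/3$ and $3/4$.

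\section{Preliminaries}

There is a set $N$ of $n$ agents and a finite set $M$ of items. Item $g$ has a value $v_g\ge0$ and a size $s_g>0$, and agent $i$ has a budget $B_i>0$. Values are common to all agents, except in Section~\ref{sec:general}. For a set $Z$ of items, $v(Z)$ and $s(Z)$ are its total value and size, and $\rho(Z)=v(Z)/s(Z)$ is its \emph{density}. We abbreviate $Z\cup\{g\}$ and $Z\setminus\{g\}$ to $Z+g$ and $Z-g$.

An \emph{allocation} is a partition $(X_0,X_1,\dots,X_n)$ of $M$ with $s(X_i)\le B_i$ for all $i\in N$. The bundle $X_0$ belongs to the \emph{charity}. For a positive integer $\kappa$, agent $i$ is \emph{$\kappa$-large} if $B_i\ge\kappa s_g$ for every item $g$. An instance is $\kappa$-large if all its agents are. As in~\cite{WLG}, a non-integral ratio of budgets to sizes is rounded down.

\begin{definition}[$\alpha$-EF$k$]
An allocation is \emph{$\alpha$-EF$k$ for agent $i$} if, for every $j\in (N\cup\{0\})-i$ and every $T\subseteq X_j$ with $s(T)\le B_i$, there is $R\subseteq T$ with $|R|\le k$ and
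\[
v(X_i)\ge\alpha\cdot v(T\setminus R).
\]
It is \emph{$\alpha$-EF$k$} if this holds for every $i\in N$, and \emph{EF$k$} if moreover $\alpha=1$.
\end{definition}

\begin{definition}[Efficiency]
An allocation is \emph{PO} if no allocation gives every agent at least as much value and some agent more. It is \emph{leximin} if its vector of agents' values, sorted in nondecreasing order, is lexicographically largest. It is \emph{Max-NSW} if it maximizes the number of agents with positive value and, subject to that, the product of their values.
\end{definition}

Leximin and Max-NSW allocations are PO. In a PO allocation no agent prefers a subset of $X_0$ that fits her budget, since she could take it in place of her bundle. Hence we only need to examine envy between agents.

\section{Warm Up}

One might hope that small items leave enough freedom to balance the bundles without any loss. The two instances in Table~\ref{tbl:hard} show that they do not.

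\begin{table}[h]
\centering
\begin{tabular}{c|cc}
\hline
item & large & small\\
\hline
copies & $n\kappa-1$ & $3$\\
value & $1$ & $1$\\
size & $1$ & $1/3$\\
\hline
\end{tabular}
\qquad\qquad
\begin{tabular}{c|cc}
\hline
item & rock & grain\\
\hline
copies & $1$ & $(2\kappa-1)q$\\
value & $1/2$ & $1/q$\\
size & $1$ & $1/q$\\
\hline
\end{tabular}
\caption{Two $\kappa$-large instances in which every budget is $\kappa$. The left one has $n\ge2$ agents. The right one has two agents, and $q$ is a large integer.\label{tbl:hard}}
\end{table}

\begin{lemma}\label{lem:hard1}
In the left instance, no PO allocation is $\alpha$-EF1 for any $\alpha>\kappa/(\kappa+1)$.
\end{lemma}
\begin{proof}
A bundle containing a small item has room for at most $\kappa-1$ large ones. So a bundle with more than $\kappa$ items contains at least two small items. There is at most one such bundle, and it has at most $\kappa+2$ items. On the other hand, we can give any chosen agent all three small items and $\kappa-1$ large ones, and give every other agent $\kappa$ large ones. Thus in every PO allocation one agent has $\kappa+2$ items and the others have $\kappa$. Removing one item from the largest bundle leaves value $\kappa+1$.
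\end{proof}

This envy disappears when two items are removed. In the second instance the envied items are so cheap that removing any fixed number of them hardly matters.

\begin{lemma}\label{lem:hard2}
Let $k\ge1$ and $\alpha>1-1/(2\kappa)$. If $q$ is large enough, then no PO allocation of the right instance is $\alpha$-EF$k$.
\end{lemma}
\begin{proof}
No agent can get more than value $\kappa$. If an agent holds the rock, she gets at most $\kappa-1/2$. If neither does, the total is at most $2\kappa-1$, and again one of them gets at most $\kappa-1/2$. The values $\kappa-1/2$ and $\kappa$ can be attained together, in either order, so every PO allocation attains them. The bundle of value $\kappa$ consists of grains. The ratio is therefore $(\kappa-1/2)/(\kappa-k/q)$, which tends to $1-1/(2\kappa)$ as $q$ grows.
\end{proof}

\section{The Best Ratios Compatible with Pareto Optimality}

In this section we show that these two instances are the worst possible.

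\begin{theorem}\label{thm:main}
In a $\kappa$-large instance with identical valuations, every leximin allocation is $\frac{\kappa}{\kappa+1}$-EF1 and $(1-\frac1{2\kappa})$-EF2. The largest $\alpha$ for which every such instance has an allocation that is PO and $\alpha$-EF$k$ is $\frac{\kappa}{\kappa+1}$ for $k=1$, and $1-\frac1{2\kappa}$ for every $k\ge2$.
\end{theorem}

The first statement is proved in Lemmas~\ref{lem:ef1} and~\ref{lem:ef2}. The second then follows from Lemmas~\ref{lem:hard1} and~\ref{lem:hard2}, since $\alpha$-EF2 implies $\alpha$-EF$k$ for $k\ge2$.

\subsection{Trades and Pivots}\label{sec:trades}

All our positive results use the following setup. Fix an allocation, a $\kappa$-large agent $i$, another agent $j$, and a set $T\subseteq X_j$ with $s(T)\le B_i$ and $v(T)>v(X_i)$. Scale sizes so that the largest item has size $1$. Pad $X_i$ with dummy items, each of value $0$ and size at most $1$, to obtain a set $X$ with
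\[
s(X)=B_i\ge\max\{\kappa,s(T)\}.
\]
Dummy items are deleted from any allocation that we construct. Let
\[
\Delta=v(T)-v(X)\qquad\text{and}\qquad w=\max_{g\in T}v_g.
\]

\begin{definition}[Trade]
A \emph{trade} is a pair $(P,Q)$ of disjoint subsets of $X\cup T$ with $s(P)\le s(X)$ and $s(Q)\le s(T)$. Its \emph{gain} is $G=v(P)-v(X)$, and its \emph{waste} is $D=v(X\cup T)-v(P\cup Q)$.
\end{definition}

To carry out a trade, give $P$ to agent $i$, give $(X_j\setminus T)\cup Q$ to agent $j$, and send the leftover items to the charity. The budgets are respected, agent $i$ gains $G$, and agent $j$ loses $G+D$.

Now fix an ordering of $X$, an ordering of $T$, and a \emph{threshold} $\tau\in[0,\Delta)$. Let $A_t$ consist of the first $t$ items of $X$, and let $F_t$ be the longest prefix of $T$ with $s(F_t)\le s(A_t)$. The inequality
\[
v(F_t)>v(A_t)+\tau
\]
fails for $t=0$ and holds for $t=|X|$. Let $p$ be the smallest $t$ for which it holds. We call the $p$-th item $x$ of $X$ the \emph{pivot}.

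Since $v(F_p)>v(A_{p-1})+\tau\ge v(F_{p-1})$, the prefix $F_p$ is longer than $F_{p-1}$. Let $y$ be the item following $F_{p-1}$, and let $W=F_p\setminus(F_{p-1}+y)$. From $s(F_{p-1}+y)>s(A_{p-1})$ and $s(F_p)\le s(A_p)$ we get
\begin{equation}\label{eq:window}
s(W)<s_x\le1.
\end{equation}
The pivot offers two trades. One discards the pivot, and the other discards an item of $T$.

\begin{lemma}\label{lem:pivot}
The following hold.
\begin{itemize}
\item[(a)] There is a prefix $S$ of $T$ with $s(A_{p-1})<s(S)\le s(A_p)$ and $\tau<v(S)-v(A_p)\le\tau+w$. There is a trade with gain in $(\tau,\tau+w]$ and waste $v_x$.
\item[(b)] The number $G^*=v(F_p)-v(A_p)$ satisfies $\tau<G^*\le\tau+v_y+v(W)-v_x$. If $G^*<\Delta$, then $F_p$ is followed by an item $z$ of $T$, and there is a trade with gain $G^*$ and waste $v_z$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $S$ be the shortest prefix of $T$ with $v(S)>v(A_p)+\tau$. It exceeds this bound by at most $w$. It is contained in $F_p$ and is longer than $F_{p-1}$, which gives the bounds on its size. Take $P=(X\setminus A_p)\cup S$ and $Q=(T\setminus S)\cup A_{p-1}$.

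(b) The bounds follow from the choice of $p$, using $v(F_{p-1})\le v(A_{p-1})+\tau$. If $F_p=T$, then $G^*\ge\Delta$. Otherwise $z$ exists and $s(F_p+z)>s(A_p)$. Take $P=(X\setminus A_p)\cup F_p$ and $Q=(T\setminus(F_p+z))\cup A_p$.
\end{proof}

We also record the usual way of making room cheaply (cf.~\cite[Lemma~4.5]{WLG}).

\begin{lemma}\label{lem:cover}
If $0<\sigma\le s(Z)$, then there are $R\subseteq Z$ and $r\in Z\setminus R$ with $s(R)<\sigma\le s(R+r)$ such that $v(R)\le\rho(Z)s(R)$ and $v(R+r)\le\rho(Z)s(R+r)$.
\end{lemma}
\begin{proof}
Order $Z$ by nondecreasing density. Let $R+r$ be the shortest prefix of size at least $\sigma$, with last item $r$. No prefix is denser than $Z$.
\end{proof}

\subsection{Approximation Ratio Analysis}

In a leximin allocation we cannot change just the bundles of $i$ and $j$ so that both are worth more than $v(X)$. Such a change would preserve all values below $v(X)$ and reduce the number of agents with value exactly $v(X)$. Since $v(X_j)\ge v(X)+\Delta$, it follows that no trade satisfies
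\begin{equation}\label{eq:leximin}
G>0\qquad\text{and}\qquad G+D<\Delta.
\end{equation}

\begin{lemma}\label{lem:ef1}
A leximin allocation is $\frac{\kappa}{\kappa+1}$-EF1 for every $\kappa$-large agent.
\end{lemma}
\begin{proof}
Suppose that $i$, $j$ and $T$ witness a violation, so that $v(T)-w-v(X)>v(X)/\kappa$. Scale values so that the left-hand side is $1$. Then
\[
\Delta=1+w\qquad\text{and}\qquad v(X)<\kappa.
\]
Call an item of $X$ \emph{heavy} if its value is at least $1$, and let $L$ be the set of the other items of $X$. The number $h$ of heavy items is less than $\kappa$, so $\kappa-h$ is a positive integer. Heavy items have size at most $1$, and hence
\[
v(L)<\kappa-h\le s(L).
\]

Call a subset of $T$ a \emph{block} if it has size at most $1$ and value at least $1$. Choose a maximal family of pairwise disjoint blocks. Order $T$ by listing the chosen blocks one after another, followed by the remaining items. Order $X$ with $L$ first, and let $\tau=0$.

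If the pivot $x$ lies in $L$, then Lemma~\ref{lem:pivot}(a) gives a trade with $0<G\le w$ and $D<1$. This trade satisfies~\eqref{eq:leximin}, a contradiction.

So $x$ is heavy and $p>|L|$. By the choice of $p$, we have $v(F_{|L|})\le v(L)<\kappa-h$. If there were at least $\kappa-h$ chosen blocks, the first $\kappa-h$ of them would have total size at most $s(L)$. They would then lie in $F_{|L|}$ and give it value at least $\kappa-h$. Hence there are fewer than $\kappa-h$ chosen blocks, and all of them lie in $F_{|L|}\subseteq F_{p-1}$.

By maximality of the family, every subset of $T\setminus F_{p-1}$ of size at most $1$ has value less than $1$. In particular $v(W)<1\le v_x$ by~\eqref{eq:window}, so Lemma~\ref{lem:pivot}(b) gives $0<G^*<w<\Delta$. It therefore provides a trade with gain $G^*$ and waste $v_z$, and $v_z<1$ for the same reason. This trade satisfies~\eqref{eq:leximin}, again a contradiction.
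\end{proof}

For EF2 we also use the fact that the envied agent has a large budget.

\begin{lemma}\label{lem:ef2}
In a $\kappa$-large instance, a leximin allocation is $(1-\frac1{2\kappa})$-EF2.
\end{lemma}
\begin{proof}
Suppose that $i$, $j$ and $T$ witness a violation. Let $g$ be a most valuable item of $T$, let $w'$ be the largest item value in $T-g$, and put $c=v(T)-w-w'$. Then $c-v(X)>c/(2\kappa)$. Scale values so that $c-v(X)=1$, which gives
\[
\Delta=1+w+w'\qquad\text{and}\qquad c<2\kappa.
\]
Order $X$ and $T$ arbitrarily and let $\tau=0$. If $v_x<1+w'$, then the trade of Lemma~\ref{lem:pivot}(a) satisfies~\eqref{eq:leximin}. If $v(W)\le v_x$, then $G^*\le v_y<\Delta$, and the trade of Lemma~\ref{lem:pivot}(b) satisfies~\eqref{eq:leximin} because $v_y+v_z\le w+w'$. Therefore
\begin{equation}\label{eq:rich}
v(W)>v_x\ge1+w'.
\end{equation}
We show that agent $i$ can now exchange $x$ alone. Pad $T$ with new dummy items to obtain a set $Y$ with $s(Y)=B_j\ge\kappa$.

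\begin{claim}\label{clm:cheap}
There is $C\subseteq Y$ with $s(C)\ge s_x$ and $v(C)<v_x+\Delta$.
\end{claim}
\begin{proof}
If $s_g=1$, take $C=\{g\}$. Otherwise apply Lemma~\ref{lem:cover} to $Y-g$ with $\sigma=1-s_g$, and let $C=R+r+g$. Then $s(C)\ge1$ and
\[
v(R)\le\frac{1-s_g}{\kappa-s_g}\,(c+w')\le\frac{c+w'}{\kappa}<2+w'.
\]
As $v_r\le w'$, we get $v(C)<2+w+2w'$, which is at most $v_x+\Delta$ by~\eqref{eq:rich}.
\end{proof}

Agent $i$ would gain by exchanging $x$ for $W$, and agent $j$ can afford to exchange $C$ for $x$. We find an exchange that suits both by sliding from $C$ to $W$.

\begin{claim}\label{clm:slide}
There are $U\subseteq U'\subseteq Y$ with $s(U)\le s_x\le s(U')$, $v(U)>v_x$ and $v(U')<v_x+\Delta$.
\end{claim}
\begin{proof}
Place the items of $C\setminus W$, then $C\cap W$, then $W\setminus C$ in a row. Call a set of consecutive items \emph{good} if its size is at most $s_x$ and its value exceeds $v_x$. The set $W$ is good by~\eqref{eq:window} and~\eqref{eq:rich}. Choose a good set $U$ whose last item $e$ is as far left as possible and, subject to that, which is as long as possible.

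If $e\in C$, then $U\subseteq C$ and we take $U'=C$. Otherwise $U$ does not start at the beginning of the row, since it would strictly contain $C$ and have size greater than $s_x$. Let $e'$ be the item just before $U$, and take $U'=U+e'$. This set is not good, so $s(U')>s_x$. The set $U-e$ is not good either, so $v(U-e)\le v_x$. Thus $v(U')\le v_x+v_e+v_{e'}\le v_x+w+w'<v_x+\Delta$.
\end{proof}

Give $(X-x)\cup U$ to agent $i$ and $(Y\setminus U')+x$ to agent $j$, and send their other items to the charity. By Claim~\ref{clm:slide}, both bundles fit the budgets and both are worth more than $v(X)=v(T)-\Delta$. This contradicts the leximin property.
\end{proof}

\section{Nash Social Welfare}

Leximin accepts some waste as soon as the gap between two bundles can pay for it. NSW is more reluctant. Closing a relative gap of $\epsilon$ raises the product of two values by a fraction of only about $\epsilon^2/4$, while discarding an item can lower it by a fraction of about $1/\kappa$. This suggests that gaps up to $2/\sqrt\kappa$ survive, which we now prove. We write $\gamma=\sqrt\kappa$ throughout.

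\subsection{Identical Valuations}

\begin{theorem}\label{thm:nsw}
With identical valuations, a Max-NSW allocation is $\frac{\kappa}{\kappa+2\sqrt\kappa+1}$-EF1 for every $\kappa$-large agent.
\end{theorem}

For $\kappa=1$ this is the ratio $1/4$ of~\cite{WLG}. For $\kappa=256$, where $1-4\kappa^{-1/4}=0$, it exceeds $0.88$. We first list the gains and wastes that increase the product.

\begin{lemma}\label{lem:product}
Let $w\ge0$ and $b>(\gamma+1)^2+w$, and put $w_0=1/(4\gamma-2)$. Then $(\kappa+G)(b-G-D)>\kappa b$ in each of the following cases:
\begin{itemize}
\item[(i)] $D\le1$ and $\gamma\le G\le\gamma+w$;
\item[(ii)] $w\ge w_0$, $D\le1$ and $\gamma-\frac12\le G\le\gamma+w+\frac12$;
\item[(iii)] $w<w_0$, $\kappa\ge2$, $D\le w$ and $\gamma\le G\le2\gamma+2w$.
\end{itemize}
\end{lemma}
\begin{proof}
In all cases $G>0$, so
\[
(\kappa+G)(b-G-D)-\kappa b=G(b-\kappa-G-D)-\kappa D>f(G,D),
\]
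where $f(G,D)=G(2\gamma+1+w-G-D)-\gamma^2D$. This function is decreasing in $D$ and concave in $G$. So it suffices to check $f\ge0$ for the largest allowed $D$ and the two extreme values of $G$.

We have $f(G,1)=wG-(G-\gamma)^2$. At both endpoints in (i) this equals $w\gamma\ge0$. At both endpoints in (ii) it equals $w(\gamma-\frac12)-\frac14\ge0$.

In (iii) we have $w<1/2$ and $f(G,w)=G(2\gamma+1-G)-\gamma^2w$, which is positive at $G=\gamma$. At the other endpoint,
\[
f(2\gamma+2w,w)=(2\gamma+2w)(1-2w)-\gamma^2w\ge\gamma\bigl(2-(4+\gamma)w\bigr)>0,
\]
because $4+\gamma\le2(4\gamma-2)$ for $\gamma\ge\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nsw}]
Suppose that $i$, $j$ and $T$ witness a violation, and use the setup of Section~\ref{sec:trades}. If $v(X)=0$, then $T$ contains two items of positive value. Replacing $X_i$ by one of them increases the number of agents with positive value, which is impossible. So we may scale values to make $v(X)=\kappa$. Then
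\[
b:=v(X_j)\ge v(T)>(\gamma+1)^2+w\qquad\text{and}\qquad\Delta>2\gamma+1+w.
\]
Any trade covered by Lemma~\ref{lem:product} increases the NSW, so it suffices to find one.

This time call an item of $X$ \emph{heavy} if its value exceeds $1$, and let $L$ be the set of the other items of $X$. The number $h$ of heavy items is less than $\kappa$, so
\begin{equation}\label{eq:light}
v(L)\le\kappa-h\le s(L)\qquad\text{and}\qquad s(L)\ge1.
\end{equation}
Order $X$ with $L$ first, and order $T$ by nonincreasing density. Let $\tau=\gamma-\frac12$ if $w\ge w_0$, and $\tau=\gamma$ otherwise. If the pivot lies in $L$, then the trade of Lemma~\ref{lem:pivot}(a) is covered by (ii) or (i), respectively. So assume that the pivot $x$ is heavy. Then $L\subseteq A_{p-1}$, and $\kappa\ge2$ because $\kappa\ge v_x>1$.

\paragraph{Case 1: $w\ge w_0$.}
We discard an item of $L$ in place of the pivot. Take $S$ from Lemma~\ref{lem:pivot}(a) and put $\sigma=s(A_p)-s(S)\in[0,1)$. If $\sigma=0$, then swapping $A_p$ and $S$ is a trade with no waste, and it is covered by (ii). Otherwise apply Lemma~\ref{lem:cover} to $L$ and $\sigma$, which is possible by~\eqref{eq:light}, and set
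\[
P=(X\setminus A_p)\cup S\cup R,\qquad Q=(T\setminus S)\cup\bigl(A_p\setminus(R+r)\bigr).
\]
Since $s(R)<\sigma\le s(R+r)$, this is a trade. Its waste is $v_r\le1$. As $\rho(L)\le1$, we have $v(R)<1$, so its gain $v(S)-v(A_p)+v(R)$ lies in $(\tau,\tau+w+1]$. Thus (ii) applies.

\paragraph{Case 2: $w<w_0$.}
We discard an item of $T$. Let $F$ be the prefix $F_{|L|}$ extended by its next item, so that $F\subseteq F_{p-1}+y$. Then $s(F)>s(L)$, and $v(F)\le v(L)+\gamma+w$ because $|L|<p$. By~\eqref{eq:light}, $\rho(F)\le1+\gamma+w$. The items of $W$ come after $F$ and so are no denser than $F$. With~\eqref{eq:window} this gives $v(W)\le1+\gamma+w$. Since $v_x>1$ and $w<1/2$, Lemma~\ref{lem:pivot}(b) yields
\[
\gamma<G^*<2\gamma+2w<\Delta,
\]
and hence a trade with gain $G^*$ and waste at most $w$. Thus (iii) applies.
\end{proof}

\subsection{Tightness of the Analysis}

For a positive integer $d$, consider the instance in Table~\ref{tbl:rigid}. Choose $\sigma$ so close to $\kappa/(\kappa+d)$ that the sizes of types 2 and 3 lie in $(0,1)$, and so that none of $\sigma,2\sigma,\dots,(\kappa+d-1)\sigma$ is an integer. The latter condition excludes only finitely many $\sigma\in(0,1)$.

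\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\hline
type & 1 & 2 & 3\\
\hline
copies & $\kappa$ & $\kappa+d-1$ & $1$\\
value & $1$ & $1$ & $1$\\
size & $1$ & $\sigma$ & $\kappa-(\kappa+d-1)\sigma$\\
\hline
\end{tabular}
\caption{A $\kappa$-large instance with two agents and $B_1=B_2=\kappa$.\label{tbl:rigid}}
\end{table}

Call an allocation \emph{complete} if the charity gets nothing. The total size is $2\kappa$, so in a complete allocation both bundles have size exactly $\kappa$. By the choice of $\sigma$, the agent without the item of type~3 has no item of type~2. So, up to swapping the agents, there is exactly one complete allocation, and its bundles have $\kappa$ and $\kappa+d$ items.

\begin{theorem}\label{thm:nsw-tight}
The following hold for two agents with identical valuations.
\begin{itemize}
\item[(a)] For every $\kappa$ there is a $\kappa$-large instance, with equal budgets and unit values, in which no Max-NSW allocation is $\alpha$-EF1 for any $\alpha>\frac{\kappa}{\kappa+2\sqrt\kappa-1}$.
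\item[(b)] For every $\kappa$ and $\alpha>\frac{\kappa}{\kappa+2\sqrt\kappa+1}$ there is an instance in which agent~1 is $\kappa$-large and no Max-NSW allocation is $\alpha$-EF1 for her.
\item[(c)] Let $\varphi$ be increasing and concave on $[0,\infty)$, with $\varphi(0)=-\infty$ allowed, and twice differentiable at $1$ with $\varphi'(1)>0$. There is $c_\varphi>0$ such that, for all large $\kappa$, some $\kappa$-large instance has no $(1-c_\varphi/\sqrt\kappa)$-EF1 allocation that maximizes $\sum_{i\in N}\varphi(v(X_i))$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Use Table~\ref{tbl:rigid} with $d=\lceil2\gamma\rceil$, so that $(d-1)^2<4\kappa$. An incomplete allocation has total value at most $2\kappa+d-1$. Its product is therefore at most
\[
\Bigl(\kappa+\frac{d-1}2\Bigr)^2=\kappa(\kappa+d)-\kappa+\frac{(d-1)^2}{4}<\kappa(\kappa+d).
\]
Hence every Max-NSW allocation is complete, and its EF1 ratio is $\kappa/(\kappa+d-1)\le\kappa/(\kappa+2\gamma-1)$.

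(b) Let $B_1=\kappa$ and $B_2=1/2$. There are $\kappa$ items of size and value $1$. There are also $q$ identical grains with total size $1/2$ and total value $b$, where $\kappa<b<(\gamma+1)^2$. Agent~2 can only hold grains. If agent~1 holds a grain, then a unit item is unallocated, and the product is at most $(\kappa+b-1)^2/4$. This is less than $\kappa b$, since $(\sqrt b-\gamma)^2<1$. So the only Max-NSW allocation gives all unit items to agent~1 and all grains to agent~2. Its EF1 ratio for agent~1 is $\kappa/(b-b/q)$. Let $b\to(\gamma+1)^2$ and $q\to\infty$.

(c) Use Table~\ref{tbl:rigid} with all values changed to $1/\kappa$ and $d=\lceil c\gamma\rceil$, where $c>0$ satisfies $c^2|\varphi''(1)|<4\varphi'(1)$. By concavity and Taylor's theorem, the objective of a complete allocation exceeds that of any incomplete one by at least
\[
\varphi(1)+\varphi\Bigl(1+\frac d\kappa\Bigr)-2\varphi\Bigl(1+\frac{d-1}{2\kappa}\Bigr)=\frac{\varphi'(1)+c^2\varphi''(1)/4+o(1)}{\kappa}.
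\]
This is positive for large $\kappa$. Every maximizer then has EF1 ratio $\kappa/(\kappa+d-1)=1-(c+o(1))/\gamma$, so we can take $c_\varphi=c/2$.
\end{proof}

\subsection{Non-identical Valuations}\label{sec:general}

Finally, let each agent $i$ have her own nonnegative additive valuation $v_i$, which she uses in all comparisons. Sizes remain common. The two bounds below are both $\frac12-\frac1{2\sqrt\kappa}+O(\frac1\kappa)$.

\begin{theorem}\label{thm:general}
With additive valuations, a Max-NSW allocation is $\frac{\kappa}{2\kappa+2\sqrt\kappa+1}$-EF1 for every $\kappa$-large agent. For every $\kappa\ge2$ there is a $\kappa$-large instance with two agents in which no Max-NSW allocation is $\alpha$-EF1 for any $\alpha>\frac{\kappa+1}{\kappa-1}\cdot\frac{\kappa}{2\kappa+2\sqrt\kappa}$.
\end{theorem}
\begin{proof}
Suppose that $i$, $j$ and $T$ violate the first statement, and define $X$ and $w$ as in Section~\ref{sec:trades}, using $v_i$. If $v_j(X_j)=0$, then replacing $X_i$ by $T$ is a Pareto improvement. If $v_i(X)=0<v_j(X_j)$, then $T$ has two items that $i$ values positively. Replacing $X_i$ by the one that $j$ values less leaves both agents with positive value. Both cases are impossible, so $v_j(X_j)>0$ and we may scale $v_i$ to make $v_i(X)=\kappa$. The violation then reads $v_i(T)>\kappa+(\gamma+1)^2+w$.

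Let $\lambda=\kappa/B_i\le1$ be the density of $X$, and define the additive function $\pi(S)=v_i(S)-\lambda s(S)$. By Lemma~\ref{lem:cover}, agent $i$ can make room for a nonempty set $S\subseteq T$ by dropping items of value at most $\lambda(s(S)+1)$. So by taking $S$ she gains at least $\pi(S)-1$.

Let $T^+$ consist of the items of $T$ with positive $\pi$, and put $b=\pi(T^+)$. Then $b\ge v_i(T)-\kappa>(\gamma+1)^2+w$. In the manner of~\cite{CKM}, order $T^+$ by nondecreasing $v_j(g)/\pi(g)$. Let $S$ be the shortest prefix with $\pi(S)>\gamma+1$, so that $G=\pi(S)-1$ lies in $(\gamma,\gamma+w]$. The ordering ensures that $v_j(S)\le\frac{G+1}{b}\,v_j(X_j)$. Moving $S$ to agent $i$ therefore multiplies the product of the two values by at least
\[
\frac{\kappa+G}{\kappa}\cdot\frac{b-G-1}{b},
\]
which exceeds $1$ by Lemma~\ref{lem:product}(i). This is a contradiction.

For the second statement, let $B_1=B_2=\kappa$ and $u=2+2/\gamma$. There are $\kappa+1$ items of size $\kappa/(\kappa+1)$, each worth $1$ to agent~1 and $0$ to agent~2. There are also $\kappa$ items of size $1$, each worth $u$ to agent~1 and $1$ to agent~2. Giving the first kind to agent~1 and the second to agent~2 has product $\kappa^2+\kappa$. If agent~1 holds $t\ge1$ items of the second kind, she has room for at most $\kappa-t$ of the first kind. The product is then at most
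\[
(\kappa-t+ut)(\kappa-t)=\kappa^2+2\gamma t-(u-1)t^2<\kappa^2+2\gamma t-t^2\le\kappa^2+\kappa.
\]
So the first allocation is the only Max-NSW allocation. Its EF1 ratio for agent~1 is $(\kappa+1)/((\kappa-1)u)$.
\end{proof}

\section{Conclusion and Future Directions}

For identical valuations and every positive integer $\kappa$, we found the best approximation of EF$k$ that is compatible with PO in $\kappa$-large instances, and showed that leximin attains it for all $k$ at once. We also found the rate, with its leading constant, at which the EF1 guarantee of NSW converges, for both identical and non-identical valuations.

Several questions remain. When all agents are $\kappa$-large, our bounds for NSW leave a gap of order $1/\kappa$. We have not determined the exact ratios for non-integral $\kappa$. Finally, for non-identical valuations Theorem~\ref{thm:general} concerns only NSW, and it would be interesting to know how much better another PO rule can do when budgets are large.

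\end{document}
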